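# Finite-Time Condensation Breaks Gaussian Equivalence in Extensive-Width Quadratic Networks with Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Biroli and Bach conjectured that, for a general cost, gradient flow on an extensive-width quadratic network behaves on bounded time intervals like gradient flow on a Gaussian matrix sensing problem. We show that the two flows can separate in finite time. We consider a smooth bounded cost with negative mean curvature at the origin and a Gaussian initialization of small but fixed variance. The teacher has bounded operator norm, and one of its eigenvalues creates an isolated unstable direction at the origin. At a time that stays bounded as the dimension $d$ grows, one eigenvalue of the student passes from order one to order $\sqrt d$. The loss jumps, and the outputs of the network become close to chi-squared, while those of the surrogate stay close to Gaussian. In the limit of small variance we compute the time of the jump and, under a nondegeneracy condition, its height in both models. The two training losses can differ by a constant, even for realizable least squares with a biased tanh output. Our results do not cover the plain square cost.

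## 1 Introduction

Exact analyses of learning in high dimension often start by replacing the data with Gaussian variables of the same covariance. A quadratic network with Gaussian inputs sees each sample through the matrix $(xx^\top-I_d)/\sqrt d$, so its surrogate is matrix sensing with measurements from the Gaussian orthogonal ensemble (GOE).

**Dynamical Gaussian equivalence.** Martin, Biroli and Bach (2026) derive effective equations for gradient flow on this surrogate, with widths of order $d$ and a sample size of order $d^2$. They state these equations for an arbitrary cost and for any teacher with bounded operator norm and a limiting spectral distribution (their Section 3.1.1). They then conjecture that the same equations describe the network (Section 3.5). Together, the two statements imply that
$$\sup_{t\le T}\big|\mathbb E\,\mathcal L_{\rm Q}(t)-\mathbb E\,\mathcal L_{\rm G}(t)\big|\xrightarrow[d\to\infty]{}0\qquad\text{for every fixed }T,\tag{1}$$
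where $\mathcal L_{\rm Q}$ and $\mathcal L_{\rm G}$ are the training losses of the network and of the surrogate. Their supporting argument (Appendix C.6) assumes that traces of products of the student matrix $Z(t)$ stay of order $d$.

**Condensation.** We show that this assumption, and (1) with it, can fail. Along the flow, an eigenvalue of $Z(t)$ grows at a rate that depends on its own size. If the cost is concave on average, this feedback is positive and an isolated eigenvalue explodes in finite time. It stops only at order $\sqrt d$, where it carries a macroscopic share of the output variance. We call this *condensation*, by analogy with the Bose gas. At that scale, a single direction gives a chi-squared output in the network and a Gaussian output in the surrogate.

### 1.1 Related Works

Static Gaussian equivalence for quadratic networks is studied by Maillard et al. (2024), Xu et al. (2025) and Erba et al. (2025). On the algorithmic side, Nguyen, Lu and Sen (2026) prove it for a fixed number of approximate message passing iterations with smooth spectral maps and bounded iterates. Our results show that boundedness of the iterates cannot be taken for granted in continuous time.

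The closest negative result is that of Wen et al. (2025). For random features with quadratically many samples, they show that equivalence fails when the target depends on a low-dimensional projection of the input, and that the predictor then has a chi-squared component. Nguyen, Lu and Sen also note that a large spike in the signal can separate the two models. In our normalization, these examples need a teacher eigenvalue of order $\sqrt d$, so the discrepancy is already present in the labels. In ours, the teacher and the initialization have bounded spectra, the label laws of the two models have the same limit, and the flow itself creates the non-Gaussian component.

That a small initialization aligns with the top eigenvector of the gradient at the origin is well known (Li, Luo and Lyu, 2021; Stöger and Soltanolkotabi, 2021), and we use this idea. Our difficulty is that the variance is fixed while $d\to\infty$, so one eigenvalue must be followed against a background whose Frobenius norm is of order $\sqrt d$. This requires operator norm control of the gradient along a trajectory. Stöger and Zhu (2025) obtain such control for low-rank sensing with virtual sequences. We use concentration of measure and rotation invariance.

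### 1.2 Contributions

All results hold under Assumption 1 below, which asks for a smooth cost and a detectable isolated teacher eigenvalue. The initialization variance $\gamma$ is small and independent of $d$. Items 2–4 also require a bounded cost with negative mean curvature.

**1. Condensation in finite time.** If the mean curvature is negative, the student condenses near an explicit time of order $\log(1/\gamma)$. Otherwise it stays bounded through the corresponding time window (Theorem 1).

**2. The jump of the learning curves.** Under a nondegeneracy condition, the loss and the mean-square error approach explicit step functions as $\gamma\to0$ (Theorem 2).

**3. Failure of Gaussian equivalence.** For every such cost, the empirical laws of the outputs in the two models separate. Under an explicit scalar inequality, (1) fails (Corollary 3). We verify this inequality for two costs (Propositions 4 and 5).

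**4. Dependence on one eigenvalue.** In either model, the limiting spectral distribution of the teacher does not determine the learning curve (Corollary 6).

## 2 Setting

### 2.1 Notation and Conventions

We write $|\cdot|$ for the Euclidean norm and $\lambda_1\ge\lambda_2\ge\cdots$ for ordered eigenvalues. For a symmetric $d\times d$ matrix $B$, we set $\|B\|_2=\|B\|_F/\sqrt d$ and $\nu(B)=\operatorname{tr}(B)/d$. The expressions "with high probability" (w.h.p.) and $o(1)$ refer to $d\to\infty$ with all other parameters fixed, including $\gamma$. Constants $C,c>0$ may change from line to line, but never depend on $d$ or $\gamma$.

### 2.2 Model

The sensing matrices $X_1,\dots,X_n$ are independent copies of $X$, drawn from one of two models:

- **(Q)** $X=(xx^\top-I_d)/\sqrt d$ with $x\sim\mathcal N(0,I_d)$, which is the quadratic network;
- **(G)** $X\sim{\rm GOE}(d)$, with entries of variance $(1+\delta_{ij})/d$, which is the surrogate.

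The labels are $z_k=\operatorname{tr}(X_kZ^*)+\sqrt\Delta\,\zeta_k$, where $Z^*\succeq0$ is the teacher, $\Delta\ge0$, and the $\zeta_k$ are independent standard Gaussians. We take $Z^*$ deterministic. Random teachers are covered by conditioning.

### 2.3 Optimization

For $W\in\mathbb R^{d\times m}$ and $Z=WW^\top$, let
$$\mathcal L=\frac1{2n}\sum_{k=1}^n\ell\big(\operatorname{tr}(X_kZ),z_k\big),\qquad {\rm MSE}=\|Z-Z^*\|_2^2 .$$
Primes on $\ell$ denote derivatives in its first argument. With weight decay $\lambda\ge0$, the gradient flow is
$$\dot W=-d\,\nabla\mathcal L-2\lambda W=K(Z)W,\qquad K(Z)=-\frac dn\sum_{k=1}^n\ell'\big(\operatorname{tr}(X_kZ),z_k\big)X_k-2\lambda I_d .$$
The entries of $W(0)$ are i.i.d. $\mathcal N(0,\gamma/m)$ and independent of the data. These are the normalizations of Martin, Biroli and Bach.

### 2.4 High-Dimensional Limit

**Assumption 1.**

*(i) Scaling.* $n/d^2\to\alpha$ and $m/d\to\kappa$, with $\alpha,\kappa\in(0,\infty)$.

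*(ii) Cost.* The function $\ell\colon\mathbb R^2\to\mathbb R_+$ is $C^3$, and its partial derivatives of orders one to three are bounded.

*(iii) Teacher.* The spectral distribution of $Z^*$ converges to $\mu^*$, with $Q_*=\int x^2d\mu^*>0$. Moreover, $\lambda_1(Z^*)\to\theta<\infty$ and $\limsup\lambda_2(Z^*)<\theta$.

*(iv) Detectable outlier.* Let $z\sim\mathcal N(0,2Q_*+\Delta)$, $r=-2\,\mathbb E\,\partial_z\ell'(0,z)$ and $\sigma^2=\mathbb E\,\ell'(0,z)^2/\alpha$. Then
$$r>0,\qquad \sigma^2\!\int\frac{d\mu^*(x)}{(\theta-x)^2}<r^2,\qquad \varrho:=r\theta+\frac{\sigma^2}r\int\frac{d\mu^*(x)}{\theta-x}-2\lambda>0 .$$

When $r>0$, condition (iv) holds for any $\alpha$ and $\lambda$ once $\theta$ is large. With $\lambda=0$, it also holds for any isolated $\theta$ once $\alpha$ is large. An example of a teacher is a multiple of a Wishart matrix whose top eigenvalue has been moved to $\theta$. This move changes each label by order $d^{-1/2}$. Such teachers, and our initialization, are allowed by the assumptions of Martin, Biroli and Bach.

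## 3 Main Results

The results are expressed through a potential of one variable. For a unit vector $u$, let $\xi$ have the law of $\sqrt d\,u^\top Xu$. Thus $\xi\sim\chi_1^2-1$ in (Q) and $\xi\sim\mathcal N(0,2)$ in (G). With $z$ independent of $\xi$, define
$$F(a)=\mathbb E\,\ell(a\xi,z),\qquad g=-F''(0)=-2\,\mathbb E\,\ell''(0,z).$$
We have $F'(0)=0$, and $g$ is the same in both models. *Negative mean curvature* means $g>0$. In that case we set
$$a_*=\inf\{a>0:F'(a)=0\}\in(0,\infty],\qquad t_c=\frac1{2\varrho}\log\frac{\varrho}{g\gamma}.$$
If $a_*=\infty$, then $F(a_*)$ denotes the limit of $F$. We write $F_{\rm Q},a_{\rm Q}$ and $F_{\rm G},a_{\rm G}$ when comparing the models.

### 3.1 Condensation in Finite Time

**Theorem 1.** *Under Assumption 1, the following holds in each model.*

*(a) Suppose $g>0$, and fix $\varepsilon\in(0,1)$ and $A\in(0,a_*)$. There are $\gamma_0,C>0$ such that, for each $\gamma\in(0,\gamma_0]$, w.h.p.:*

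- *$\|Z(t)\|_{\rm op}\le C$ for all $t\le t_c-\varepsilon$;*
- *there are a time $\tau\in[t_c-\varepsilon,t_c+\varepsilon]$ and unit vectors $u(t)$ such that $s=u^\top Zu$ satisfies $s(\tau)=A\sqrt d$ and, on $[0,\tau]$,*
$$\|Z-s\,uu^\top\|_2\le\varepsilon,\qquad \nu(Z)\le\varepsilon,\qquad \dot s\ge s^2/C .$$

*(b) Suppose $g\le0$, and fix $T_0>0$. There are $\gamma_0,C>0$ such that, for each $\gamma\in(0,\gamma_0]$, w.h.p. $\|Z(t)\|_{\rm op}\le C$ for all $t\le\frac1{2\varrho}\log\frac1\gamma+T_0$.*

The proof shows that $s$ approximately solves $\dot s=2s(\varrho+gs)$ with $s(0)=\gamma$, as long as $s\ll\sqrt d$. Since $\dot s\ge s^2/C$, the passage from $a\sqrt d$ to $A\sqrt d$ lasts at most $C/(a\sqrt d)$. It is therefore instantaneous as $d\to\infty$, at fixed $\gamma$. At time $\tau$ we have $\operatorname{tr}Z^3\ge A^3d^{3/2}$, so traces do not stay of order $d$.

### 3.2 The Jump of the Learning Curves

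We say that the well $a_*$ is *nondegenerate* in the following cases:

- in (G), if $a_*=\infty$ or $F''(a_*)>0$;
- in (Q), if $a_*<\infty$, $F''(a_*)>0$ and $\mathbb E\,\ell''(a_*\xi,z)>0$.

The last inequality says that adding small eigenvalues to the condensate increases the loss.

**Theorem 2.** *Suppose that Assumption 1 holds, $\ell$ is bounded and $g>0$. Fix $\varepsilon,T_0>0$. In each model, for every sufficiently small $\gamma>0$, w.h.p.:*

*(a) for $t\le t_c-\varepsilon$, we have $|\mathcal L(t)-\tfrac12F(0)|\le\varepsilon$ and $|{\rm MSE}(t)-Q_*|\le\varepsilon$;*

*(b) for all $t\ge t_c+\varepsilon$, we have $\mathcal L(t)\le\frac12F(a_*)+\varepsilon$;*

*(c) if the well is nondegenerate, then for $t_c+\varepsilon\le t\le t_c+T_0$,*
$$\big|\mathcal L(t)-\tfrac12F(a_*)\big|\le\varepsilon,\qquad\big|{\rm MSE}(t)-Q_*-a_*^2\big|\le\varepsilon .$$
*When $a_*=\infty$, the last bound is replaced by ${\rm MSE}(t)\ge1/\varepsilon$.*

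In the limit $\gamma\to0$, the time of the jump is common to the two models, whereas its height depends on the whole law of $\xi$. The jump lowers the loss and raises the MSE. Weight decay only delays it as long as $\varrho>0$, because an eigenvalue of order $\sqrt d$ contributes $o(1)$ to $\nu(Z)$.

### 3.3 Failure of Gaussian Equivalence

The next statement needs no nondegeneracy condition.

**Corollary 3.** *Suppose that Assumption 1 holds, $\ell$ is bounded and $g>0$.*

*(a) There are $\delta,h>0$ and a smooth bounded function $\phi$ such that, for every sufficiently small $\gamma>0$, the quantity*
$$\sup_{t\le t_c+h}\ \frac1n\sum_{k=1}^n\phi\big(\operatorname{tr}(X_kZ(t))\big)$$
*is w.h.p. at least $3\delta$ in (Q) and at most $\delta$ in (G).*

*(b) Suppose in addition that*
$$F_{\rm Q}(a_{\rm Q})<\inf_{a\ge0}F_{\rm G}(a).\tag2$$
*There are $\delta,h>0$ such that, for every sufficiently small $\gamma>0$ and every $t\in[t_c+h/2,\,t_c+h]$,*
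$$\liminf_{d\to\infty}\big(\mathbb E\,\mathcal L_{\rm G}(t)-\mathbb E\,\mathcal L_{\rm Q}(t)\big)\ge\delta .$$
*In particular, (1) is false, and no single system of effective equations gives the training loss of both models.*

### 3.4 Two Examples

In the first example, teacher and student share a tanh output unit with a fixed bias, and the student is trained by least squares. The problem is realizable when $m\ge\operatorname{rank}Z^*$.

**Proposition 4.** *Let $\ell(y,z)=\frac12\big(\tanh(y+b)-\tanh(z+b)\big)^2$ and $\Delta=0$. If $b$ is large enough, and $Q_*$ is large enough given $b$, then $r>0$, $g>0$ and (2) holds. Hence, for all $\alpha,\kappa>0$ and $\lambda\ge0$, (1) fails when $\theta$ is large and $\gamma$ is small.*

In the second example both jumps are explicit, and the gap can be permanent.

**Proposition 5.** *Let $\ell(y,z)=1+\cos(y+z)$ and $c_*=e^{-Q_*-\Delta/2}$. Then $r=g=2c_*$, both wells are nondegenerate, and*
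$$F(0)=1+c_*,\qquad a_{\rm G}=\infty,\quad F_{\rm G}(a_{\rm G})=1,\qquad a_{\rm Q}\approx3.727,\quad F_{\rm Q}(a_{\rm Q})\approx1-0.361\,c_* .$$
*Suppose that Assumption 1 holds and that $c_*\lambda\sqrt\alpha$ exceeds a suitable absolute constant. Then, for every sufficiently small $\gamma>0$, w.h.p.*
$$\mathcal L_{\rm G}(t)-\mathcal L_{\rm Q}(t)\ge c_*/10\qquad\text{for all }t\ge t_c+1 .$$

### 3.5 Dependence on a Single Eigenvalue

Martin, Biroli and Bach expect that their equations have no finite-dimensional reduction. For online SGD in attention models, Xu et al. (2026) work with an infinite hierarchy of matrix moments. In our setting, even the whole limiting spectral distribution of the teacher is insufficient.

**Corollary 6.** *Let $\ell$ be bounded with $g>0$. Consider two teachers that satisfy Assumption 1 and differ only in their top eigenvalues, with limits $\theta_1<\theta_2$. In either model, for every sufficiently small $\gamma>0$, there is a time independent of $d$ at which the two training losses differ w.h.p. by at least $(F(0)-F(a_*))/4$.*

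## 4 Conclusion and Perspectives

Dynamical Gaussian equivalence cannot hold for all smooth costs and all bounded teachers. A correct general statement must restrict the cost, the top of the teacher's spectrum, the initialization or the time horizon.

**Convex costs.** Our counterexamples require $g>0$. They say nothing against the conjecture for the square cost, which is the cost used in the long-time analysis of Martin, Biroli and Bach.

**Teachers without outliers.** Our proof uses a spectral gap. We do not know whether a teacher with no isolated eigenvalue can cause condensation in bounded time. We also leave open whether the effective equations still describe the surrogate after $t_c$.

## A Guide to the Appendices

All arguments apply to both models unless one is named.

| Section | Content |
|---|---|
| B | Quoted results, and the loss on matrices of small trace |
| C | Spectrum of $K(0)$, and response of $K$ to a spike |
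| D | Operator norm control along a flow that cannot condense |
| E | Proof of Theorem 1, by comparison with that flow |
| F | Proofs of Theorem 2 and the corollaries, by energy dissipation |
| G | The two examples |

## B Technical Background

### B.1 Quoted Results

**(T1) Covariance matrices** (Adamczak et al., 2011). Let $Y_1,\dots,Y_N\in\mathbb R^D$ be i.i.d. and isotropic, with $N\ge D$. Suppose that their one-dimensional marginals have subexponential norm at most $C_1$, and that $\mathbb P(\max_k|Y_k|>C_1\sqrt D)\le e^{-\sqrt D}$. Then $\|\frac1N\sum_kY_kY_k^\top\|_{\rm op}\le C(C_1)$ with probability at least $1-2e^{-c\sqrt D}$.

**(T2) Concentration** (Meckes, 2019, Chapter 5, with tensorization of the logarithmic Sobolev inequality). Let $\omega$ consist of a standard Gaussian vector and an independent matrix $\sqrt d\,O$, where $O$ is Haar on $SO(d)$. If $\mathbb P(\omega\in\mathcal B)\ge1/2$, then $\mathbb P({\rm dist}(\omega,\mathcal B)\ge t)\le Ce^{-ct^2}$ for the Euclidean distance, with absolute constants.

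**(T3) Universality of the spectrum** (Brailovskaya and van Handel, 2024, Section 2.2.1). Let $S$ be a deterministic symmetric $d\times d$ matrix plus a sum of independent centered symmetric matrices $S_k$. Let $\tilde S$ be Gaussian with the same mean and covariance. Put
$$\mathsf s^2=\|\mathbb E(S-\mathbb ES)^2\|_{\rm op},\quad \mathsf s_*^2=\sup_{|p|=|q|=1}{\rm Var}(p^\top Sq),\quad \mathsf R^2=\mathbb E\max_k\|S_k\|_{\rm op}^2 .$$
If $\mathsf R\log^3d\le c\,\mathsf s$, the expected Hausdorff distance between the spectra of $S$ and $\tilde S$ is at most $C(\mathsf s_*\sqrt{\log d}+\mathsf R^{1/6}\mathsf s^{5/6}\log d)$.

**(T4) Free convolution** (Biane, 1997; Capitaine et al., 2011, Section 2.2). Let $B$ be bounded with limiting spectral distribution $\mu$, and let $\mathcal G\sim{\rm GOE}(d)$. The spectral distribution of $B+\sigma\mathcal G$ converges to a law whose Stieltjes transform we denote by $\mathsf m$. Let $H(w)=w+\sigma^2\int(w-x)^{-1}d\mu(x)$. If $w$ is real, outside the support of $\mu$, and $H'(w)>0$, then $H(w)-\sigma^2\mathsf m(H(w))=w$.

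### B.2 The Loss on Matrices of Small Trace

Write $y_B=\operatorname{tr}(XB)$ and $z_X=y_{Z^*}+\sqrt\Delta\zeta$. In both models, $\mathbb Ey_B^2=2\|B\|_2^2$ for symmetric $B$. Gaussian integration by parts gives
$$\mathbb E\big[y_B\,\phi(y_{B_1},\dots,y_{B_j})\big]=\sum_i\mathbb E\big[\Gamma(B,B_i)\,\partial_i\phi\big].\tag3$$
Here $\Gamma(B,B')=\frac2d\operatorname{tr}(BB')$ in (G), while in (Q)
$$\Gamma(B,B')=\tfrac2d\,x^\top BB'x=\tfrac2d\operatorname{tr}(BB')+\tfrac1{\sqrt d}\,y_{BB'+B'B}.$$
For a function $\phi(y,z)$, let $\Phi_\phi(Z)=\mathbb E\,\phi(y_Z,z)$, where $z\sim\mathcal N(0,2Q_*+\Delta)$ is independent of $X$.

**Lemma 7.** *Let $\phi$ be bounded and $C^2$, with bounded first and second derivatives. Uniformly over $Z\succeq0$,*
$$\big|\mathbb E\,\phi(y_Z,z_X)-\Phi_\phi(Z)\big|\le C\nu(Z)+o(1).\tag4$$
*There is an absolute constant $C_0$ such that, w.h.p. and uniformly over $Z\succeq0$,*
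$$\Big|\frac1n\sum_k\phi\big(\operatorname{tr}(X_kZ),z_k\big)-\mathbb E\,\phi(y_Z,z_X)\Big|\le\frac{C_0\|\partial_y\phi\|_\infty}{\sqrt\alpha}\,\nu(Z)+o(1).\tag5$$

*Proof.* Let $z_t=\sqrt t\,y_{Z^*}+\sqrt{1-t}\,\tilde y+\sqrt\Delta\zeta$, with $\tilde y\sim\mathcal N(0,2Q_*)$ independent. By (3),
$$\frac d{dt}\mathbb E\,\phi(y_Z,z_t)=\frac1{2\sqrt t}\mathbb E\big[\Gamma(Z^*,Z)\,\partial_y\partial_z\phi\big]+\frac12\mathbb E\big[(\Gamma(Z^*,Z^*)-2Q_*)\,\partial_z^2\phi\big].$$
Diagonalizing $Z$ gives $\mathbb E|\Gamma(Z^*,Z)|\le2\|Z^*\|_{\rm op}\nu(Z)$. Also $\Gamma(Z^*,Z^*)\to2Q_*$ in $L^1$. This proves (4). Taking $Z=0$ shows that $z_X$ converges in law to $z$.

For (5), the term $\phi(0,z_k)$ obeys the law of large numbers, so we subtract it. By symmetrization and contraction, the expected supremum of the remaining deviation over $\nu(Z)\le\nu_0$ is at most
$$4\|\partial_y\phi\|_\infty\,\frac{\nu_0d}n\ \mathbb E\Big\|\sum_k\epsilon_kX_k\Big\|_{\rm op},$$
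where the $\epsilon_k$ are random signs. Bernstein's inequality and a $1/4$-net of the sphere bound the last expectation by $C(\sqrt n+\sqrt d)$, with $C$ absolute. By McDiarmid's inequality, the supremum exceeds its mean by $d^{-1/2}$ with probability at most $e^{-cd}$. We take a union bound over $\nu_0$ in a grid of $[0,d]$ with mesh $1/d$. For $\nu(Z)>d$, the bound is trivial because $\phi$ is bounded. ∎

## C Estimates on the Gradient

### C.1 Spectrum at the Origin

Let $M=K(0)$.

**Lemma 8.** *There is $\varrho_1\in(0,\varrho)$ such that, w.h.p., $\|M\|_{\rm op}\le C$, $\lambda_1(M)=\varrho+o(1)$ and $\lambda_2(M)\le\varrho_1$.*

*Proof.* **Mean.** Put $f=\ell'(0,\cdot)$. Apply (3) with $B=pp^\top$ and $|p|=1$. In (Q), apply it once more to the second term of $\Gamma$. This gives
$$\big\|d\,\mathbb E[f(z_X)X]-2\,\mathbb Ef'(z_X)\,Z^*\big\|_{\rm op}\le Cd^{-1/2}.\tag6$$
Hence $\mathbb EM=rZ^*-2\lambda I_d+o(1)$ in operator norm.

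**Covariance.** Let $\|B\|_2=1$ and $\operatorname{tr}(BZ^*)=0$. Then $\Gamma(B,Z^*)=O(d^{-1/2})$ in $L^2$. By (3), $\mathbb E[f(z_X)y_B]=o(1)$ and
$$\mathbb E[f(z_X)^2y_B^2]=\mathbb E[f(z_X)^2\,\Gamma(B,B)]+o(1)=2\,\mathbb Ef(z)^2+o(1).$$
In (Q), the last step uses $\mathbb E[f(z_X)^2y_{B^2}]=O(1)$, which follows from (6) applied to $f^2$. Thus ${\rm Var}\operatorname{tr}(MB)=2\sigma^2+o(1)$, uniformly over such $B$.

Let $\tilde M$ be the Gaussian matrix with the mean and covariance of $M$, and let $\Pi$ project onto the orthogonal complement of $Z^*$. Then $\Pi(\tilde M-\mathbb EM)$ has the law of $\mathcal T\Pi\mathcal G$, for a linear map $\mathcal T$ with $\|\mathcal T-\sigma\,{\rm Id}\|=o(1)$. At each unit vector, the quadratic form of $(\mathcal T-\sigma)\Pi\mathcal G$ is Gaussian with variance $o(1/d)$. A net shows that its operator norm tends to zero in probability. The components of $\tilde M-\mathbb EM$ and $\mathcal G$ along $Z^*$ have Frobenius norm of order $d^{-1/2}$. So there is a coupling under which, in probability,
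$$\|\tilde M+2\lambda I_d-Y\|_{\rm op}\to0,\qquad Y=rZ^*+\sigma\mathcal G .$$

Let $Y_\perp$ and $M_\perp$ be the compressions of $Y$ and $M$ to the orthogonal complement of the top eigenvector of $Z^*$. Result (T3) applies to $M$ and $M_\perp$, with $\mathsf s$ of order one and $\mathsf s_*,\mathsf R=O(d^{-1/2})$. It gives the norm bound. Since $\lambda_2(M)\le\lambda_1(M_\perp)$, it remains to locate $\lambda_1(Y)$ and $\lambda_1(Y_\perp)$.

**The outlier.** This is the real case of a result of Capitaine et al. (2011), for which we give a short argument. Let $H(w)=w+\sigma^2\int(w-rx)^{-1}d\mu^*(x)$. Assumption 1(iv) says that $H'(r\theta)>0$. Choose $w_1\in(r\limsup\lambda_2(Z^*),r\theta)$ with $H(w_1)<H(r\theta)$. For a standard Gaussian vector $\mathsf x$, the Sudakov–Fernique inequality gives
$$\mathbb E\lambda_1(Y_\perp)\le\mathbb E\max_{|p|=1}\Big[r\,p^\top Z^*_\perp p+\frac{2\sigma}{\sqrt d}\,\mathsf x^\top p\Big]\le w_1+\frac{\sigma^2}d\operatorname{tr}(w_1-rZ^*_\perp)^{-1}\to H(w_1).$$
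By Gaussian concentration, $\lambda_1(Y_\perp)\le H(w_1)+o(1)$ w.h.p.

An eigenvalue of $Y$ above $\lambda_1(Y_\perp)$ is a zero of the increasing function $t\mapsto t-Y_{11}-\mathsf y^\top(t-Y_\perp)^{-1}\mathsf y$. Here $Y_{11}\to r\theta$, and $\mathsf y\sim\mathcal N(0,\sigma^2I/d)$ is independent of $Y_\perp$. At $t=H(w)$ with $w$ near $r\theta$, this function converges to $w-r\theta$ by (T4). Therefore $\lambda_1(Y)\to H(r\theta)=\varrho+2\lambda$. ∎

### C.2 Response to a Spike

Define $\mathcal AB=(\operatorname{tr}X_kB)_{k\le n}$ and $\mathcal A^*f=\frac dn\sum_kf_kX_k$. For a unit vector $p$, let $\xi_k(p)=\sqrt d\,p^\top X_kp$, and let $\bar\xi_k(p)$ be its projection onto $[-L,L]$, where $L=\log^2d$. Finally, set
$$g_a=-F'(a)/a\quad(g_0=g),\qquad\Theta_a(\xi,z)=\xi\int_0^1\ell''(ta\xi,z)\,dt .$$

**Lemma 9.** *Fix $A>0$. The following hold w.h.p.*

*(E1) $|\mathcal AB|\le C\sqrt d\|B\|_F$ and $\|\mathcal A^*f\|_F\le C|f|/\sqrt d$ for all $B$ and $f$, and $\|W(0)\|_{\rm op}\le C\sqrt\gamma$. In (Q), also $\max_k|x_k|\le2\sqrt d$ and $\|\sum_kx_kx_k^\top\|_{\rm op}\le2n$.*

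*(E2) For all unit $p$, $\sum_k\bar\xi_k(p)^4\le Cn$ and $\sum_k|\xi_k(p)-\bar\xi_k(p)|\le dL$.*

*(E3) Uniformly over unit $u,p$ and $a\in[0,A]$,*
$$\frac1n\sum_k\Theta_a\big(\bar\xi_k(u),z_k\big)\,\bar\xi_k(p)=-g_a\,(u^\top p)^2+o(1).$$

*Proof.* The vectors $\sqrt{d/2}\,X_k$ are isotropic in dimension $D=d(d+1)/2$. Their marginals are Gaussian polynomials of degree at most two, so they are uniformly subexponential. Chi-squared tails give the norm condition in (T1). We apply (T1), adding samples if $n<D$. This bounds $\mathcal A$, and $\mathcal A^*$ by duality. The rest of (E1) consists of standard Gaussian norm bounds.

On (E1), the sums in (E2) and (E3) are $O(d^4)$-Lipschitz in $(u,p,a)$. It is therefore enough to control them on a net of mesh $d^{-5}$, which has $e^{O(d\log d)}$ points. The truncated summands are bounded by $CL^4$. By Hoeffding's inequality, their averages are within $o(1)$ of their means on the whole net. Moreover, $\mathbb E\exp(\frac14(|\xi|-L)_+)\le1+1/n$ for large $d$. So the second sum in (E2) exceeds $dL/2$ with probability at most $e^{1-dL/8}$, and (E2) follows.

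It remains to compute the mean in (E3). Removing the truncations costs $o(1)$. Let $P$ project onto $\{u,p\}^\perp$. Replacing $Z^*$ by $PZ^*P$ changes $z_X$ by $O(d^{-1/2})$ in $L^2$ and makes it independent of $(\xi(u),\xi(p))$. At a uniform cost $o(1)$, we may therefore replace $z_X$ by an independent $z$. In both models, $\mathbb E[\xi(p)\mid\xi(u)]=(u^\top p)^2\xi(u)$. Finally, $\mathbb E[\Theta_a(\xi,z)\xi]=(F'(a)-F'(0))/a=-g_a$. ∎

On (E1), we have
$$\|K(B)-K(B')\|_F\le C\|B-B'\|_F .\tag7$$

**Lemma 10.** *On the event of Lemma 9, uniformly over symmetric $B$, unit $u$ and $s=a\sqrt d$ with $a\in[0,A]$,*
$$\big\|K(B+suu^\top)-K(B)-g_a\,s\,uu^\top\big\|_{\rm op}\le C\|B\|_2\,s+o(1)(1+s).$$

*Proof.* Let $y=\mathcal AB$. At a unit vector $p$, the quadratic form of $K(B+suu^\top)-K(B)$ equals
$$-\frac{\sqrt d}n\sum_k\big[\ell'(y_k+a\xi_k(u),z_k)-\ell'(y_k,z_k)\big]\,\xi_k(p).$$
By (E2), truncating $\xi_k(p)$ costs $Cd^{3/2}L/n=o(1)$, since $\ell'$ is bounded. Truncating $\xi_k(u)$ then costs $CsdL^2/n=o(1)s$. The bracket is now $a\Theta_a(\bar\xi_k(u),z_k)$, up to an error $Ca|y_k||\bar\xi_k(u)|$. By Hölder's inequality and (E2), these errors total at most $Cs|y|/\sqrt n\le Cs\|B\|_2$. We conclude with (E3). ∎

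## D A Flow That Cannot Condense

Fix $\varrho_2\in(\varrho_1,\varrho)$ and $T_0\in\mathbb R$, and put $T=\frac1{2\varrho}\log\frac1\gamma+T_0$. Define the clipped flow
$$\dot V=\tilde KV,\qquad\tilde K=\min\big(K(VV^\top),\varrho_2\big),\qquad V(0)=W(0),$$
where the minimum acts on eigenvalues. This operation is 1-Lipschitz in Frobenius norm. On (E1),
$$\|V(t)\|_{\rm op}\le\Lambda(t):=C\sqrt\gamma\,e^{\varrho_2t},\qquad\Lambda(T)^2\le C\gamma^{1-\varrho_2/\varrho}.$$
The Frobenius norm of $VV^\top$ is still of order $\sqrt d$, so (7) gives no useful operator norm bound. The next proposition supplies one.

**Proposition 11.** *There is $c>0$ such that, for every sufficiently small $\gamma>0$, w.h.p.*
$$\sup_{t\le T}\big\|K\big(V(t)V(t)^\top\big)-M\big\|_{\rm op}\le\gamma^c .$$

*Proof.* Write $N_t$ for the matrix inside the norm. The data and the initialization are rotation invariant, so we may replace $Z^*$ by $OZ^*O^\top$, with $O$ Haar on $SO(d)$.

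Let $\omega$ collect the noise $\zeta$, the matrices $\sqrt{m/\gamma}\,W(0)$ and $\sqrt d\,O$, and the data. The data are $(x_k)$ in (Q) and $(\sqrt{d/2}\,X_k)$ in (G). Let $\mathcal E$ be the event that (E1) and (E2) hold. Consider $\omega,\hat\omega\in\mathcal E$ at distance $\delta$, and mark with a hat every object built from $\hat\omega$.

**Step 1: the outputs are Lipschitz.** From (E1),
$$|\mathcal AB-\hat{\mathcal A}\hat B|\le C\sqrt d\,\|B-\hat B\|_F+C\|B\|_{\rm op}\delta,\qquad\|\mathcal A^*f-\hat{\mathcal A}^*\hat f\|_F\le\frac C{\sqrt d}\big(|f-\hat f|+\|f\|_\infty\delta\big).$$
In (Q), the terms in $\delta$ come from $\max_k|x_k|\le2\sqrt d$ and $\|\sum_kx_kx_k^\top\|_{\rm op}\le2n$, respectively. In (G), they come from the Cauchy–Schwarz inequality. It follows that the label vectors differ by at most $C\delta$ in Euclidean norm. When $\|B\|_{\rm op}\le1$, it also follows that
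$$\|K(B)-\hat K(\hat B)\|_F\le C\|B-\hat B\|_F+C\delta/\sqrt d .$$

Since $\tilde K\preceq\varrho_2I_d$, the distance $e=\|V-\hat V\|_F$ satisfies
$$\dot e\le\varrho_2e+C\Lambda\big(\Lambda e+\delta/\sqrt d\big),\qquad e(0)\le C\sqrt\gamma\,\delta/\sqrt d .$$
For small $\gamma$ we have $\int_0^T\Lambda^2\le1$. Grönwall's lemma then gives $e(t)\le C(1+t)\Lambda(t)\delta/\sqrt d$. Put $\epsilon=C(1+T)\Lambda(T)^2$, which is at most a positive power of $\gamma$. For fixed $t\le T$, the vector $y=\mathcal A(VV^\top)$ obeys
$$|y|\le\epsilon\sqrt n,\qquad|y-\hat y|\le\epsilon\,\delta .$$

**Step 2: truncated quadratic forms are Lipschitz.** Fix a unit vector $p$, and let
$$f_k=\ell'(y_k,z_k)-\ell'(0,z_k),\qquad\Psi=-\frac{\sqrt d}n\sum_kf_k\,\bar\xi_k(p).$$
By (E2), $\Psi=p^\top N_tp+o(1)$ on $\mathcal E$, uniformly in $p$ and $t$. With $\chi_k=\min(1,|y_k|)$, Assumption 1(ii) gives
$$|f_k|\le C\chi_k,\qquad|f_k-\hat f_k|\le C|y_k-\hat y_k|+C\chi_k|z_k-\hat z_k| .$$
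Also $|\xi_k(p)-\hat\xi_k(p)|\le w_k\delta_k$, where $\delta_k$ is the distance between the $k$-th data points, so that $\sum_k\delta_k^2\le\delta^2$. Here $w_k=\sqrt2$ in (G) and $w_k=|x_k^\top p|+|\hat x_k^\top p|$ in (Q). In both cases $\sum_kw_k^4\le Cn$; in (Q) this is (E1) applied to $pp^\top$.

Since $\sum_k\chi_k^4\le\epsilon^2n$, we get $\sum_k\chi_k^2w_k^2\le C\epsilon n$. By (E2), the same bound holds with the truncation of $\hat\xi_k(p)$ in place of $w_k$. The Cauchy–Schwarz inequality now yields
$$|\Psi-\hat\Psi|\le\frac{\sqrt d}n\,C\sqrt{\epsilon n}\ \delta\le C\sqrt{\epsilon/d}\ \delta .\tag8$$

**Step 3: symmetry and concentration.** A simultaneous rotation of the data, the initialization and $O$ preserves the law of $\omega$ and the event $\mathcal E$, and conjugates $N_t$. Together with (7), this gives
$$\mathbb E\big[(p^\top N_tp)^2\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[|N_tp|^2\mathbf 1_{\mathcal E}\big]=\mathbb E\big[\|N_t\|_2^2\mathbf 1_{\mathcal E}\big]\le C\epsilon^2 .$$
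So $\mathcal B=\mathcal E\cap\{|\Psi|\le C\epsilon\}$ has probability at least $1/2$ for large $d$. By (T2), $\omega$ is within $C\sqrt d$ of $\mathcal B$ except with probability $e^{-3d}$. By (8),
$$\mathbb P\big(\mathcal E\cap\{|p^\top N_tp|>C\sqrt\epsilon\}\big)\le e^{-3d}.$$
Take a union bound over a $1/4$-net of at most $9^d$ vectors $p$ and a time grid of mesh $1/d$. On $\mathcal E$ we have $\|\tilde K\|_F\le C\sqrt d$, so $t\mapsto N_t$ is $C\sqrt d$-Lipschitz. We obtain $\sup_{t\le T}\|N_t\|_{\rm op}\le C\sqrt\epsilon$ w.h.p. ∎

## E Proof of Theorem 1

In case (a), choose $T_0$ so that $T=t_c+1$, and let $s_{\max}=A\sqrt d$. In case (b), take $A=1$ and $s_{\max}=\eta^{-1/4}$, with $\eta$ defined next. Constants may depend on $A$ and $T_0$.

By Lemma 10, Proposition 11 and (7), we can choose $\eta=\gamma^c$ with $c\in(0,1)$ so that the following holds for small $\gamma$. First, $(1+T)\Lambda(T)\le\eta^2$. Second, w.h.p., for all $t\le T$, unit $u$, $s=a\sqrt d\in[0,A\sqrt d]$ and symmetric $E$,
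$$\big\|K(VV^\top+suu^\top+E)-M-g_a\,s\,uu^\top\big\|_{\rm op}\le\eta(1+s)+C\|E\|_F .\tag9$$
Note that $\eta^{1/4}T\to0$ as $\gamma\to0$. We work on the intersection of the high-probability events above, with $d$ large.

### E.1 Decomposition of the Student

Let $v$ be a top unit eigenvector of $M$, and write $K=K(Z(t))$. Define a unit vector $u(t)$ by
$$\dot u=PKu,\qquad P=I_d-uu^\top,\qquad u(0)=v .$$
Set
$$q=W^\top u,\quad s=|q|^2,\quad a=s/\sqrt d,\quad J(t)=\int_0^ts,\quad D=P(W-V),\quad\beta=\Lambda+\|D\|_F .$$
Since $v$ is independent of $W(0)$, we have $s(0)=\gamma(1+o(1))$ w.h.p. From $W=uq^\top+PV+D$ we get $\|PW\|_{\rm op}\le\beta$ and
$$Z=VV^\top+suu^\top+E,\qquad\|E\|_F\le2\beta\sqrt s+C\beta^2 .\tag{10}$$

Consider the largest initial interval on which $t\le T$, $s\le s_{\max}$ and
$$\|E\|_F\le\eta(1+s),\qquad\beta\le\eta^{-1/4}\sqrt s,\qquad J\le\eta^{-1/4}s .\tag{11}$$
These inequalities are strict at $t=0$. We will improve all three, so the interval can end only at $t=T$ or at $s=s_{\max}$.

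### E.2 Evolution of the Components

On this interval, (9) gives $K=M+g_asuu^\top+R$ with $\|R\|_{\rm op}\le C\eta(1+s)$.

**Direction.** As long as $u^\top v\ge0$,
$$\tfrac12\tfrac d{dt}|u-v|^2=-\big(\lambda_1(M)-u^\top Mu\big)\,u^\top v-(Pv)^\top Ru\le|u-v|\,\|R\|_{\rm op}.$$
So $|u-v|\le\int_0^t\|R\|_{\rm op}$ until $|u-v|$ reaches $\sqrt2$. Since always $|u-v|\le2$, we have throughout the interval
$$|u-v|\le2\int_0^t\|R\|_{\rm op}\le C\eta(T+J)\le C\eta^{3/4}(1+s).$$
It follows that $|PKu|$ and $|u^\top Ku-\varrho-g_as|$ are at most $C\eta^{3/4}(1+s)$. For a unit vector $p\perp u$, we have $|p^\top v|\le|u-v|$, and hence
$$p^\top Kp\le\varrho_1+C\eta^{3/4}(1+s)\le\varrho_2+\sqrt\eta\,s .\tag{12}$$

**Amplitude.** Differentiation gives $\dot q=(u^\top Ku)\,q+2(PW)^\top PKu$. By the second inequality of (11),
$$\frac{\dot s}{2s}=\varrho+g_a\,s+O\big(\sqrt\eta\,(1+s)\big).\tag{13}$$

**Transverse part.** Let $U=W-V$ and $\Sigma=(K-\tilde K)V$, so that $\dot U=KU+\Sigma$. In the derivative of $\|D\|_F^2=\|U\|_F^2-|U^\top u|^2$, the terms coupling $u$ with its complement cancel. This leaves
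$$\tfrac12\tfrac d{dt}\|D\|_F^2=\operatorname{tr}(D^\top KD)+\operatorname{tr}(D^\top\Sigma).$$
By (7), (10) and (11), $\|K-K(VV^\top)\|_F\le C(1+s)$. By Lemma 8 and Proposition 11, only one eigenvalue of $K(VV^\top)$ exceeds $\varrho_2$, and it is bounded. Thus $\|K(VV^\top)-\tilde K\|_F\le C$ and $\|\Sigma\|_F\le C(1+s)\Lambda$. The columns of $D$ are orthogonal to $u$, and $D(0)=0$. So (12) and Grönwall's lemma give
$$\beta(t)\le C\Lambda(t)(1+t)(1+J)\,e^{\sqrt\eta J}.\tag{14}$$

### E.3 Negative Mean Curvature

Since $A<a_*$, we have $\underline g:=\min_{a\in[0,A]}g_a>0$. For small $\gamma$, (13) implies
$$\dot s\ge\varrho s+\underline g\,s^2,\qquad s\ge\tfrac\gamma2\,e^{2\varrho t+\underline gJ}.\tag{15}$$
The first inequality gives $J\le s/\varrho$. It also gives $e^{\underline gJ}\le1+\underline gs/\varrho$, by differentiating $\log(\varrho+\underline gs)$. By (14), $\beta^2\le C\Lambda^2(1+t)^2e^{\underline gJ}$. Hence
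$$\beta^2\le C\eta^4(1+s),\qquad\beta^2/s\le C(1+t)^2e^{-2(\varrho-\varrho_2)t}\le C .$$
By (10), $\|E\|_F\le C\eta^2(1+s)$. All three inequalities in (11) are thus improved.

While $s\le d^{1/4}$, we have $g_a=g+o(1)$, and (13) reads $\dot s=2s(\varrho+gs)(1+O(\sqrt\eta))$. Integrating,
$$\log\frac{gs}{\varrho+gs}=2\varrho\,(t-t_c)+O(\sqrt\eta\,T).$$
The left side is negative, and it is $o(1)$ at $s=d^{1/4}$. So $s$ reaches $d^{1/4}$ at time $t_c+O(\sqrt\eta\,T)<T$. By (15), it reaches $A\sqrt d$ within a further time $d^{-1/4}/\underline g$. This defines $\tau$. For $t\le t_c-\varepsilon$, the left side is at most $-\varrho\varepsilon$, so $s$ is bounded by a constant depending on $\varepsilon$.

On $[0,\tau]$, (10) and (11) give $\|Z-suu^\top\|_2\le C\eta$ and $\|Z\|_{\rm op}\le C(1+s)$. Finally,
$$\nu(Z)\le2\Lambda^2+(s+2\beta^2)/d\le\eta .$$
This proves (a).

### E.4 Nonnegative Mean Curvature

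Here $s\le\eta^{-1/4}$, so (13) reads $\dot s/(2s)=\varrho+gs+O(\eta^{1/4})$ with $g\le0$. Therefore $s\le2\gamma e^{2\varrho t}\le C$ and $J\le C\gamma e^{2\varrho t}\le C$. Using this bound on $J$ in the same equation gives $s\ge\gamma e^{2\varrho t}/C$.

Thus $J\le Cs$, and (14) gives $\beta^2\le C\eta^4$ and $\beta^2\le Cs$. Again (11) is improved, and $s$ never reaches $s_{\max}$. So $\|Z\|_{\rm op}\le C$ on $[0,T]$, which proves (b). ∎

## F Dynamics After Condensation

Write $\Phi=\Phi_\ell$ and $\nu(t)=\nu(Z(t))$. By Lemma 7, w.h.p. and at all times,
$$\big|\mathcal L(t)-\tfrac12\Phi(Z(t))\big|\le C\nu(t)+o(1).\tag{16}$$
The function $\Phi$ is $C$-Lipschitz for $\|\cdot\|_2$, and $\Phi(a\sqrt d\,uu^\top)=F(a)$. In (G), we even have $\Phi(Z)=F(\|Z\|_2)$ for every $Z$. Since $Z^*$ is bounded,
$${\rm MSE}=\|Z\|_2^2+Q_*+O(\nu)+o(1).\tag{17}$$

The energy $\mathcal U=\mathcal L+\lambda\nu$ satisfies $\dot{\mathcal U}=-\|\dot W\|_F^2/d$. As $\nu=\|W\|_F^2/d$, the Cauchy–Schwarz inequality gives, for $t'\le t$,
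$$\nu(t)\le2\nu(t')+2(t-t')\big(\mathcal U(t')-\mathcal U(t)\big).\tag{18}$$
The constants in (16)–(18) do not depend on the parameters $A$ and $\varepsilon$ of Theorem 1.

### F.1 Proof of Theorem 2

We apply Theorem 1 with a precision $\varepsilon'<\varepsilon$, to be chosen small. If $a_*<\infty$, take $A=a_*-\varepsilon'$. Otherwise, take $A$ with $F(A)\le F(\infty)+\varepsilon'$.

For $t\le t_c-\varepsilon$, the amplitude $s$ is bounded, so $\|Z\|_2\le\varepsilon'+o(1)$. Part (a) follows from (16) and (17). At time $\tau$, (16) gives
$$\mathcal U(\tau)\le\tfrac12F(a_*)+C\varepsilon'.\tag{19}$$
Part (b) follows because $\mathcal L\le\mathcal U$ and $\mathcal U$ is nonincreasing.

**The well is a trap.** For (c), first suppose $a_*<\infty$. In (G), define ${\rm dist}(Z)=|\,\|Z\|_2-a_*|$. In (Q), write the eigenvalues of $Z$ as $\sqrt d\,a_1\ge\sqrt d\,a_2\ge\cdots$, and define
$${\rm dist}(Z)^2=(a_1-a_*)^2+\mathsf v,\qquad\mathsf v=\sum_{i\ge2}a_i^2 .$$
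In (Q), $y_Z=\sum_ia_i\xi_i$ with independent copies $\xi_i$ of $\xi$. The sum over $i\ge2$ is centered, has variance $2\mathsf v$, and has third absolute moment $O(\mathsf v^{3/2})$. Taylor's formula gives
$$\Phi(Z)=F(a_1)+\mathsf v\,\mathbb E\,\ell''(a_1\xi,z)+O(\mathsf v^{3/2}).$$
In both models, nondegeneracy therefore provides $c,\delta_0>0$ such that
$$\Phi(Z)\ge F(a_*)+c\,{\rm dist}(Z)^2\qquad\text{whenever }{\rm dist}(Z)\le\delta_0 .\tag{20}$$

**The trace stays small.** At time $\tau$, ${\rm dist}(Z)\le2\varepsilon'$ and $\nu\le\varepsilon'$. Until ${\rm dist}(Z)$ first reaches $\delta_0$, equations (16), (19) and (20) give
$$\mathcal U(\tau)-\mathcal U(t)+\tfrac c2\,{\rm dist}(Z(t))^2\le C_1\big(\varepsilon'+\nu(t)\big).\tag{21}$$
Insert this in (18), with $\tau\le t'\le t\le t'+1/(4C_1)$. We get $\nu(t)\le4\nu(t')+\varepsilon'$. Iterating gives $\nu(t)\le C_2\varepsilon'$ up to time $t_c+T_0$, where $C_2$ depends on $T_0$ but not on $\varepsilon'$.

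By (21), ${\rm dist}(Z(t))^2\le C\varepsilon'$. For small $\varepsilon'$, the level $\delta_0$ is therefore not reached by time $t_c+T_0$. Part (c) follows from (16) and (17).

If $a_*=\infty$ in (G), then $\Phi\ge F(\infty)$ everywhere. The same iteration gives $\nu\le C_2\varepsilon'$ and $F(\|Z\|_2)\le F(\infty)+C\varepsilon'$. Since $F$ is strictly decreasing, $\|Z\|_2$ is as large as we wish when $\varepsilon'$ is small. ∎

### F.2 Proof of Corollary 3

Apply Theorem 1 to (G) with $\varepsilon\le h/2$. Since $0\le\mathcal U\le C$, (18) shows that w.h.p.
$$\nu(t)\le Ch\qquad\text{for all }t\le t_c+h,\tag{22}$$
with $C$ independent of $h$.

For (a), fix $A\in(0,a_{\rm Q})$. Take a smooth odd function $\phi$, bounded with its first two derivatives, that vanishes on $[-A,A]$ and is positive on $(A,\infty)$. In (Q) we have $A\xi\ge-A$, so $4\delta:=\mathbb E\,\phi(A\xi)>0$. By Theorem 1 and Lemma 7, the empirical average at time $\tau$ is at least $4\delta-C\varepsilon-o(1)$.

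In (G), $y_Z$ is symmetric, so $\Phi_\phi(Z)=0$ for every $Z$. By Lemma 7 and (22), the empirical average is at most $Ch+o(1)$. Taking $h$ small proves (a).

For (b), (16) and (22) give $\mathcal L_{\rm G}(t)\ge\frac12\inf F_{\rm G}-Ch-o(1)$ for $t\le t_c+h$. Theorem 2(b) gives $\mathcal L_{\rm Q}(t)\le\frac12F_{\rm Q}(a_{\rm Q})+h/2$ for $t\ge t_c+h/2$. For small $h$, (2) separates these bounds. They pass to expectations because $\ell$ is bounded. ∎

### F.3 Proof of Corollary 6

The two teachers share $\mu^*$, $r$, $\sigma$, $g$ and $F$. By the second inequality of Assumption 1(iv), $\varrho$ is strictly increasing in $\theta$ on $[\theta_1,\theta_2]$. Hence $t_c(\theta_2)+1\le t_c(\theta_1)-1$ for small $\gamma$. At time $t_c(\theta_2)+1$, apply Theorem 2(a) to the first teacher and Theorem 2(b) to the second. ∎

## G The Examples

### G.1 Proof of Proposition 4

Let $S={\rm sech}^2$. Then $r=2S(b)\,\mathbb E\,S(z+b)>0$. Up to an additive constant common to both models,
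$$\psi(y):=\mathbb E\,\ell(y,z)=-\tfrac12S(y+b)-\bar t\,\tanh(y+b),\qquad\bar t=\mathbb E\tanh(z+b).$$
At fixed $b$, we have $\bar t\to0$ as $Q_*\to\infty$. We first treat $\bar t=0$.

In (Q), write $\xi=\mathsf x^2-1$ with $\mathsf x$ a standard Gaussian. Integration by parts gives
$$g_a=-2\,\mathbb E\big[\mathsf x^2\psi''(a\xi)\big]=\mathbb E\big[\mathsf x^2S''(b-a+a\mathsf x^2)\big].$$
The function $S''=4S-6S^2$ is positive on $[1,\infty)$. So $g_a>0$ on $[0,b-1]$, which means $g>0$ and $a_{\rm Q}>b-1$. Restricting to $\mathsf x^2\le1/(b-1)$ gives
$$F_{\rm Q}(a_{\rm Q})\le F_{\rm Q}(b-1)=-\tfrac12\,\mathbb E\,S\big(1+(b-1)\mathsf x^2\big)\le-c/\sqrt b .$$

In (G), every centered Gaussian density is at most $C/b$ outside $[-b/2,b/2]$, and $\int S=2$. Therefore
$$\inf F_{\rm G}\ge-\tfrac12S(b/2)-C/b .$$
Here $c$ and $C$ are absolute, so $F_{\rm Q}(b-1)<\inf F_{\rm G}$ for large $b$.

Restoring $\bar t$ changes $F_{\rm Q}$, $F_{\rm G}$ and $g_a$ uniformly by $O(\bar t)$. The strict inequalities thus persist for large $Q_*$. Corollary 3(b) gives the last assertion. ∎

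### G.2 Proof of Proposition 5

Here $\mathbb E\,\ell(y,z)=1+c_*\cos y$ and $r=g=2c_*$. In (G), $F_{\rm G}(a)=1+c_*e^{-a^2}$, which decreases strictly to $1$.

In (Q), $\mathbb Ee^{ia\xi}=e^{-ia}(1-2ia)^{-1/2}$. Differentiating gives
$$F_{\rm Q}'(a)=-2c_*a\,(1+4a^2)^{-3/4}\cos\vartheta(a),\qquad\vartheta(a)=a-\tfrac32\arctan(2a).$$
The phase $\vartheta$ decreases from $0$ to $\vartheta(1/\sqrt2)>-\pi/2$, and then increases with positive derivative. So $a_{\rm Q}$ is the unique solution of $\vartheta(a)=\pi/2$, and $F_{\rm Q}''(a_{\rm Q})>0$. At this point,
$$F_{\rm Q}(a_{\rm Q})=1-2c_*a_{\rm Q}(1+4a_{\rm Q}^2)^{-3/4}.$$
This gives the stated values. Since $\ell''=1-\ell$, we have $\mathbb E\,\ell''(a_{\rm Q}\xi,z)=1-F_{\rm Q}(a_{\rm Q})>0$. Both wells are therefore nondegenerate.

By Theorem 2(b), w.h.p. $\mathcal L_{\rm Q}(t)\le\frac12-0.17c_*$ for all $t\ge t_c+1$.

In (G), $y_Z+z_X$ is a centered Gaussian, so $\mathbb E\,\ell(y_Z,z_X)>1$ for every $Z$. For small $\gamma$, w.h.p. $\lambda\nu(t)\le\mathcal U(0)\le2$ at all times. By (5),
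$$\mathcal L_{\rm G}(t)\ge\frac12-\frac{C_0}{\lambda\sqrt\alpha}-o(1)\qquad\text{for all }t\ge0 .$$
If $c_*\lambda\sqrt\alpha\ge20C_0$, the two losses differ by at least $c_*/10$. ∎
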